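# Shifted linear interpolation and the Gaussian approximation to regression on a square grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a regression with independent normal errors of known variance on the $n$-point midpoint grid of the unit square. Suppose that the gradient of the mean function is bounded and Hölder continuous of order $\alpha-1$, where $1<\alpha\le2$. Carter (2006) showed that the data can be randomized into a Brownian sheet with drift, with a total variation error of order $n^{1/2-\alpha/2}+n^{-1/4}$. We give a short proof of his inequality, with smaller constants. When the breakpoints of linear interpolation are moved by $1/\sqrt6$ of the grid spacing, the interpolation weights become orthogonal. The regression is then exactly equivalent to a Brownian sheet with an interpolated drift, and one Taylor expansion bounds the deficiency in both directions.

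*Keywords:* asymptotic equivalence of experiments, nonparametric regression, Brownian sheet, orthogonal interpolation

## 1 Introduction

The aim of this paper is a simpler proof of the theorem of Carter (2006) comparing a regression on a square grid with a continuous Gaussian experiment.

In one dimension, Brown and Low (1996) made this comparison by turning the data into a step function. Their argument is easy because the indicators of the cells are orthogonal and have equal norms, so the observations can serve as coordinates of a white noise. On the square, a step function misses a smooth mean by an amount of order $n^{-1/2}$. That is the noise level itself, and a better interpolation is needed.

Carter used bilinear interpolation, whose weights are not orthogonal. He repaired the covariance with $n$ generalized Brownian bridges, one for each weight. He then estimated the interpolation error separately in the interior, along the edges and at the corners, and gave another argument for the reverse deficiency.

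Reiß (2008) isolated the role of orthogonality: any interpolation that is an isometry from the empirical norm to the $L_2$ norm gives an exact equivalence. Extending Rohde (2004), he applied this principle to trigonometric interpolation of periodic functions. He also recast Carter's argument in the periodic case, using an inequality for the Gram matrix of the splines, added noise, and a quoted spline estimate. For non-periodic Sobolev classes, in any dimension, he used wavelets and an extrapolation to the boundary, with unspecified constants.

We show that linear interpolation can itself be made an isometry, up to and including the boundary. The reason is the identity
$$\int_a^{1+a}s(1-s)\,ds=\frac16-a^2. \tag{1}$$
The weights $s$ and $1-s$ are therefore orthogonal if they are used on $[a,1+a]$ with $a=1/\sqrt6$, instead of on $[0,1]$. With this change the Brown–Low argument works on the square. It needs no covariance repair, operator inequality or approximation theorem, and it handles both deficiencies together.

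Section 2 is the isometric argument of Brown and Low and of Reiß (2008, Proposition 2.2 and Theorem 2.4), written out in full. The new ingredient is the choice of weights in section 3. These have relatives in signal processing. Blu, Thévenaz and Unser (2004) shift the knots of a continuous linear interpolant by about $1/5$ to improve its accuracy. Away from the boundary, our weights are a shifted hat function plus a multiple of its derivative, so they belong to the minimal-support family of Blu, Thévenaz and Unser (2001). We do not know whether the orthogonal member of that family has been singled out before.

### 1.1 The deficiency distance

Write $\|P-Q\|=\sup_A|P(A)-Q(A)|$. A randomization is a Markov kernel $K$ that does not depend on the parameter, and $PK$ is the law of its output when the input has law $P$. Applying the same randomization to two laws cannot increase their distance. Le Cam's deficiency of $\mathcal P=\{P_\theta\}$ with respect to $\mathcal Q=\{Q_\theta\}$ satisfies
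$$\delta(\mathcal P,\mathcal Q)\le\sup_\theta\|P_\theta K-Q_\theta\|$$
for every $K$ (Le Cam, 1986). Two sequences of experiments are asymptotically equivalent if both deficiencies tend to zero.

### 1.2 Main results

Fix $1<\alpha\le2$ and $M>0$. Let $\mathcal L(\alpha,M)$ be the class of differentiable functions on the unit square (in Theorem 2, the unit interval) such that, for all $x$ and $y$,
$$|g(x)|\le M,\qquad |g'(x)|\le M,\qquad |g'(x)-g'(y)|\le M|x-y|^{\alpha-1}.$$
Here $g'$ is the gradient and $|\cdot|$ is the Euclidean norm.

For an integer $m\ge1$, put $h=1/m$ and $z_j=(j-\frac12)h$, $j=1,\dots,m$. The design is $D=\{z_1,\dots,z_m\}^2$, which has $n=m^2$ points. Let $\bar{\mathbb Q}_g$ be the law of
$$Y_z=g(z)+\sigma\xi_z,\qquad z\in D, \tag{2}$$
where $\sigma>0$ is known and the $\xi_z$ are independent standard normals. For $f\in L_2([0,1]^2)$, let $\mathbb Q_f$ be the law on $C([0,1]^2)$ of
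$$Y(t)=\int_{[0,t]}f(x)\,dx+\frac{\sigma}{\sqrt n}W(t),$$
where $[0,t]=[0,t_1]\times[0,t_2]$ and $W$ is a Brownian sheet.

**Theorem 1.** *For every $n=m^2$ there are randomizations $K$ and $L$ such that, for all $g\in\mathcal L(\alpha,M)$,*
$$\max\Big\{\|\bar{\mathbb Q}_gK-\mathbb Q_g\|,\ \|\mathbb Q_gL-\bar{\mathbb Q}_g\|\Big\}\le\frac{M}{\sqrt{2\pi\sigma^2}}\Big(4n^{1/2-\alpha/2}+n^{-1/4}\Big).$$
*In particular, for fixed $\alpha\in(1,2]$, $M$ and $\sigma$, the two experiments are asymptotically equivalent.*

The bound for $K$ contains Theorem 1 of Carter (2006), which has the constant 6 in front of both terms. The proof occupies sections 2, 3.1 and 3.2.

The same calculation, without the shift, gives Carter's companion result on binning, where his constant is 3. This result plays no part in the proof of Theorem 1, and in it $n$ and $m$ are unrelated.

**Theorem 2.** *Let $\mathbb P_f$ be the law of $n$ independent observations from a density $f$ on $[0,1]$, and let $\bar{\mathbb P}_f$ be the law of their counts in $m$ equal bins. There is a randomization $K$ such that, for all densities $f\in\mathcal L(\alpha,M)$ with $f\ge\epsilon>0$,*
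$$\|\bar{\mathbb P}_fK-\mathbb P_f\|\le M\epsilon^{-1/2}n^{1/2}\big(m^{-\alpha}+m^{-3/2}\big).$$

Theorem 2 is proved in section 3.3.

## 2 The regression experiment

Section 3 supplies functions $\phi_z$, $z\in D$, on the square that satisfy
$$\int\phi_z\phi_w=\frac1n\mathbf 1\{z=w\}. \tag{3}$$
It also shows that, for $g\in\mathcal L(\alpha,M)$, the interpolant $\hat g=\sum_zg(z)\phi_z$ satisfies
$$\|\hat g-g\|_2\le M\big(4h^\alpha+h^{3/2}\big). \tag{4}$$
Theorem 1 follows from these two facts.

### 2.1 The two randomizations

Let $B$ be a Brownian sheet independent of the data, and put
$$F_z(t)=\int_{[0,t]}\phi_z,\qquad \eta_z=\sqrt n\int\phi_z\,dB,\qquad B^\circ=B-\sqrt n\sum_z\eta_zF_z.$$
By (3), the $\eta_z$ are independent standard normals. Since $\operatorname{Cov}(B(t),\eta_z)=\sqrt n\,F_z(t)$, the process $B^\circ$ is uncorrelated with them, and hence independent of them.

The randomization $K$ outputs
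$$Y^*=\sum_zY_zF_z+\frac{\sigma}{\sqrt n}B^\circ.$$
Substituting (2) gives
$$Y^*(t)=\int_{[0,t]}\hat g+\frac{\sigma}{\sqrt n}\Big(B^\circ(t)+\sqrt n\sum_z\xi_zF_z(t)\Big).$$
The pairs $(B^\circ,\xi)$ and $(B^\circ,\eta)$ have the same law, so the process in parentheses is a Brownian sheet. Thus $\bar{\mathbb Q}_gK=\mathbb Q_{\hat g}$.

In the other direction, $L$ outputs the statistics $n\int\phi_z\,dY$, $z\in D$. By (3), under $\mathbb Q_{\hat g}$ these are independent normals with means $g(z)$ and variance $\sigma^2$. Thus $\mathbb Q_{\hat g}L=\bar{\mathbb Q}_g$.

Both distances in Theorem 1 are therefore at most $\|\mathbb Q_{\hat g}-\mathbb Q_g\|$.

### 2.2 The total variation bound

This calculation is standard; see also Carter (2006, section 3.2). Put $f=\hat g-g$ and $\Delta=\sqrt n\,\|f\|_2/\sigma$, and assume $\Delta>0$, since otherwise there is nothing to prove. By translation, it suffices to compare $\mathbb Q_f$ with $\mathbb Q_0$. The Cameron–Martin formula states that
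$$\frac{d\mathbb Q_f}{d\mathbb Q_0}=\exp\Big(\Delta T-\frac{\Delta^2}2\Big),\qquad T=\frac{\sqrt n}{\sigma\|f\|_2}\int f\,dY.$$
The statistic $T$ is $N(0,1)$ under $\mathbb Q_0$ and $N(\Delta,1)$ under $\mathbb Q_f$. The total variation distance is attained on $\{T>\Delta/2\}$. With $\Phi$ the standard normal distribution function,
$$\|\mathbb Q_{\hat g}-\mathbb Q_g\|=\Phi(\Delta/2)-\Phi(-\Delta/2)\le\frac{\Delta}{\sqrt{2\pi}}=\frac{\sqrt n\,\|\hat g-g\|_2}{\sqrt{2\pi\sigma^2}}.$$
Inserting (4) with $h=n^{-1/2}$ gives Theorem 1.

## 3 The weights and the $L_2$ error

### 3.1 Weights on the interval

Let $a=1/\sqrt6=0.408\ldots$, and place breakpoints at $c_j=z_j+ah$. They lie in $(0,1)$ because $a<\frac12$. Define $\phi_1,\dots,\phi_m$ as follows.

- On $[c_j,c_{j+1})$, for $1\le j<m$, write $x=z_j+sh$ with $a\le s<1+a$. Set $\phi_j(x)=1-s$ and $\phi_{j+1}(x)=s$.
- On $[0,c_1)$ set $\phi_1=1$, and on $[c_m,1]$ set $\phi_m=1$.
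- All other values are zero.

So $\sum_jv_j\phi_j$ follows the line through $(z_j,v_j)$ and $(z_{j+1},v_{j+1})$ from $c_j$ to $c_{j+1}$. It has jumps and some weights are negative, neither of which matters in section 2.

**Lemma.**

(i) *At each $x$ the weights sum to one and at most two are nonzero. If $\phi_j(x)\ne0$, then $|z_j-x|\le(1+a)h<\sqrt2\,h$.*

(ii) *The function $b(x)=\sum_j\phi_j(x)(z_j-x)$ satisfies $\int_0^1b^2\le h^3/4$.*

(iii) *$\int_0^1\phi_j\phi_k=h\,\mathbf 1\{j=k\}$.*

*Proof.* Part (i) is immediate from the definition.

On $[c_j,c_{j+1})$ we have $b=(1-s)(-sh)+s(1-s)h=0$. The two end intervals have lengths $(\frac12+a)h$ and $(\frac12-a)h$, which add up to $h$, and on them $|b|\le h/2$. This proves (ii).

Only neighbouring weights overlap, and (1) gives $\int\phi_j\phi_{j+1}=h(\frac16-a^2)=0$. Since the weights sum to one, it follows that $\int\phi_j^2=\int\phi_j$. The integrals of $\phi_j$ to the left and to the right of $c_j$ are
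$$h\int_a^{1+a}s\,ds=\Big(\frac12+a\Big)h\qquad\text{and}\qquad h\int_a^{1+a}(1-s)\,ds=\Big(\frac12-a\Big)h.$$
These values are also correct for $j=1$ and $j=m$, because they are the lengths of the end intervals. Hence $\int\phi_j=h$, which proves (iii). ∎

### 3.2 Weights on the square

For $z=(z_j,z_k)\in D$, put $\phi_z(x)=\phi_j(x_1)\phi_k(x_2)$. Part (iii) of the lemma gives (3). By part (i), these weights sum to one, at most four are nonzero at any $x$, and $\phi_z(x)\ne0$ implies $|z-x|\le2h$.

Integrating $g'$ along the segment from $x$ to $z$ gives
$$g(z)=g(x)+g'(x)\cdot(z-x)+E(x,z),\qquad |E(x,z)|\le\frac M\alpha|z-x|^\alpha. \tag{5}$$
By convexity, $2^\alpha\le2\alpha$ on $[1,2]$. Hence $|E(x,z)|\le2Mh^\alpha$ whenever $\phi_z(x)\ne0$. Multiplying (5) by $\phi_z(x)$ and summing over $z$ yields, at every point of the square,
$$\hat g(x)-g(x)=g'(x)\cdot\big(b(x_1),b(x_2)\big)+\sum_z\phi_z(x)E(x,z).$$

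By part (ii), the first term has $L_2$ norm at most $M(h^3/2)^{1/2}\le Mh^{3/2}$. The second has at most four nonzero summands, so the Cauchy–Schwarz inequality and (3) give
$$\int\Big(\sum_z\phi_z(x)E(x,z)\Big)^2dx\le4\,(2Mh^\alpha)^2\sum_z\int\phi_z^2=(4Mh^\alpha)^2.$$
This establishes (4) and completes the proof of Theorem 1. ∎

### 3.3 Binned observations

For Theorem 2 we use Carter's own randomization, which corresponds to $a=0$. The weights are now nonnegative. Parts (i) and (ii) of the lemma and the equality $\int\phi_j=h$ hold with the same proofs, so each $m\phi_j$ is a probability density.

Let $\theta_j$ be the probability of bin $j$. From the counts, list the $n$ bin labels in a uniformly random order, and replace each label $j$ by an independent draw from $m\phi_j$. The result is $n$ independent observations from the density
$$\tilde f=\sum_jm\theta_j\phi_j\ge\epsilon.$$

Averaging the expansion (5) about $z_j$ over bin $j$ gives $|m\theta_j-f(z_j)|\le Mh^\alpha$. Expanding about $x$, as in section 3.2, gives
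$$\Big|\sum_jf(z_j)\phi_j(x)-f(x)\Big|\le M|b(x)|+Mh^\alpha.$$
Therefore $\|\tilde f-f\|_2\le M(2h^\alpha+h^{3/2})$.

For laws $P$ and $Q$ with densities $p$ and $q$, the Hellinger inequality for products states that $\|P^n-Q^n\|\le\sqrt n\,\|\sqrt p-\sqrt q\|_2$ (Strasser, 1985, section 2). Since $f,\tilde f\ge\epsilon$,
$$\|\bar{\mathbb P}_fK-\mathbb P_f\|\le\frac{\sqrt n}{2\sqrt\epsilon}\,\|\tilde f-f\|_2\le M\epsilon^{-1/2}n^{1/2}\big(h^\alpha+h^{3/2}\big).$$
This proves Theorem 2. ∎

### 3.4 Other dimensions

Products of the shifted weights are orthogonal in every dimension $d$. With $n=m^d$, the proof of Theorem 1 then bounds both deficiencies by
$$C_d\,\frac M\sigma\,\big(n^{1/2-\alpha/d}+n^{1/2-3/(2d)}\big),$$
where $C_d$ depends only on $d$. The second term comes from the end intervals and does not tend to zero when $d\ge3$. The argument therefore gives asymptotic equivalence only for $d\le2$. For higher dimensions, see Reiß (2008).
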